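\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{Proof:}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\fz}{f_{\bz,\lambda}}

\title{Reproducing Kernel Banach Spaces with the $\ell^1$ Norm: Sparse Interpolation without Symmetry or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

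\begin{abstract}
In a reproducing kernel Banach space with the $\ell^1$ norm, the linear representer theorem reproduces a function at $m$ sampling points by $m$ kernel functions without increasing its norm. We ask how many of them are really needed. For every bounded kernel with this property, symmetric or not, interpolation at $n$ suitably chosen sampling points reproduces the function at all the others with error $O(1/n)$, independently of $m$. The proof bounds the interpolation coefficients by the choice probabilities of a random voter and applies a theorem on committee selection. It follows that the unit ball has metric entropy $O(1/\varepsilon)$ under every probability measure. Thus the representer theorem, which is known to remove the hypothesis error, also controls the sampling error. As an application, we determine the minimax risk of regression for each such kernel up to absolute constants.

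\vspace*{0.2cm}

\noindent{\bf Keywords}: reproducing kernel Banach spaces, the representer theorem, sparse interpolation, nonsymmetric kernels, covering numbers, minimax risk
\end{abstract}

\section{Introduction}

Song, Zhang and Hickernell \cite{SZH} introduced reproducing kernel Banach spaces (RKBS) with the $\ell^1$ norm in which a linear representer theorem holds, and Song and Zhang \cite{SZ} applied them to least square regression. The spaces were designed for sparse learning, yet their representer theorem supplies one kernel function for every sampling point. This note asks whether that theorem alone forces a much sparser representation. We show that it does.

Let $X$ be a measurable space and $K:X\times X\to\bR$ a bounded measurable function, and put $\kappa:=\sup|K|$. The space in question is
$$
\cB:=\biggl\{f_\mu:=\int_XK(t,\cdot)\,d\mu(t)\biggr\},\qquad \|f\|_\cB:=\inf\{\|\mu\|:f=f_\mu\},
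$$
where $\mu$ runs over the finite signed measures on $X$ and $\|\mu\|$ is the total variation. Suppose that the matrix $K[S]:=(K(s,x))_{s,x\in S}$ is nonsingular for every finite $S\subseteq X$. For each $t\in X$ there are then unique numbers $H_S(t,s)$ such that
\begin{equation}\label{defH}
K(t,x)=\sum_{s\in S}H_S(t,s)K(s,x),\quad x\in S.
\end{equation}
We call $K$ {\it admissible} if moreover
\begin{equation}\label{lebesgue}
\sum_{s\in S}|H_S(t,s)|\le1\quad\mbox{for all finite }S\subseteq X\mbox{ and all }t\in X.
\end{equation}
When the functions $K(\cdot,x)$ span a dense subspace of $C_0(X)$, condition (\ref{lebesgue}) is equivalent to the linear representer theorem \cite[Theorem 2.4]{SZ}. We use only the condition, so no topology on $X$ is required. Most admissible kernels one meets in probability are nonsymmetric: the hitting probabilities of any transient Markov chain form one.

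Our main result is the following. If $K$ is admissible, $F\subseteq X$ is finite, $f\in\cB$ and $n\in\bN$, then there are a set $S\subseteq F$ of at most $n$ points and coefficients $c_s$ such that
\begin{equation}\label{main}
\sum_{s\in S}|c_s|\le\|f\|_\cB,\qquad \max_{x\in F}\biggl|f(x)-\sum_{s\in S}c_sK(s,x)\biggr|\le\frac{20\kappa}{n}\|f\|_\cB.
\end{equation}
Taking $f=K(t,\cdot)$ and letting $n\to\infty$ gives back (\ref{lebesgue}). The linear representer theorem is therefore equivalent to its sparse form (\ref{main}).

For a general bounded kernel, Maurey's sampling argument \cite{Barron} gives the order $n^{-1/2}$ in the mean square, and improvements such as \cite{SiegelXu} use smoothness of the dictionary. For a symmetric positive-definite kernel, the order $1/n$ in the maximum norm can be extracted from the analysis of greedy algorithms \cite{DT,WSH}. That analysis tracks a Hilbert space norm, which a nonsymmetric kernel does not provide. We use instead a theorem of social choice theory \cite{JMW,Six}. Later work on the present spaces has treated vector-valued kernels \cite{LSZ} and $\ell^p$ coefficient norms \cite{WSZ}. To our knowledge, (\ref{main}) has not been observed before.

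The estimate bears on the $\ell^1$-regularized least square regression
\begin{equation}\label{scheme}
\min_{\vc\in\bR^m}\frac1m\sum_{j=1}^m\biggl|\sum_{k=1}^mc_kK(x_k,x_j)-y_j\biggr|^2+\lambda\|\vc\|_1,
\end{equation}
where $\bz:=\{(x_j,y_j)\}_{j=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\bR$. Write $\fz:=\sum_kc_kK(x_k,\cdot)$ for a minimizer $\vc$, $f_\rho$ for the regression function, and $\cE(f):=\int|f(x)-y|^2d\rho$. The excess error $\cE(\fz)-\cE(f_\rho)$ is usually split into a sampling error, a hypothesis error and a regularization error. In \cite{SZ}, condition (\ref{lebesgue}) removes the second of these. The first is estimated as in \cite{XZ}, from a metric $d$ on $X$ for which
\begin{equation}\label{holder}
|K(t,x)-K(t,x')|\le C_\alpha d(x,x')^\alpha,\qquad \cN(X,r)\le C_\eta r^{-\eta},\quad 0<r\le1.
\end{equation}
Here $\cN(X,r)$ is the covering number of $X$. For a positive-definite $K$, the best rate obtained there is $m^{-\alpha/(3\alpha+3\eta)}\log m$. The sharper analyses in \cite{SFZ,Shi,GuoShi} allow nonsymmetric kernels and do not assume (\ref{lebesgue}), but their capacity estimates also come from smoothness. For a kernel of H\"older exponent $\alpha\le1$ on a compact subset of $\bR^k$, the entropy bound of \cite{SFZ} is of order $\varepsilon^{-2k/(k+2\alpha)}$, which approaches $\varepsilon^{-2}$ as $\alpha/k\to0$.

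We prove (\ref{main}) in Section 2 and find the correct order of the error for each kernel. In Section 3, we deduce the entropy bound $C\kappa/\varepsilon$ from (\ref{lebesgue}) alone. In Section 4, we show for $f_\rho\in\cB$ that (\ref{scheme}) attains the minimax risk of every admissible kernel, and that this risk is always $O(m^{-2/3})$. For such $f_\rho$, this confirms the suggestion at the end of \cite{SZ} that symmetry and positive-definiteness may be dropped, and shows that both assumptions in (\ref{holder}) may be dropped with them. Throughout, $C,C_1,C_2$ are positive absolute constants, and $C$ may change from line to line.

\section{Sparse Interpolation by Random Rankings}

From now on $K$ is admissible. For a finite $S\subseteq X$, let $V_S$ be the span of $K(s,\cdot)$, $s\in S$, and let $I_Sf$ be the unique function in $V_S$ that agrees with $f$ on $S$. We set $I_\emptyset:=0$, $\det K[\emptyset]:=1$ and $\|f\|_S:=\max_{x\in S}|f(x)|$. Define
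$$
G_S(t,\cdot):=K(t,\cdot)-I_SK(t,\cdot)=K(t,\cdot)-\sum_{s\in S}H_S(t,s)K(s,\cdot)
$$
and
\begin{equation}\label{defq}
p_S(x):=|G_S(x,x)|,\qquad q_n:=\inf_{|S|\le n}\ \sup_{x\in X}p_S(x),\quad n\ge0.
\end{equation}
For a positive-definite kernel, $p_S$ is the square of the usual power function. In general, $p_S$ vanishes on $S$, and the Schur complement formula gives
\begin{equation}\label{schur}
p_S(x)=\frac{|\det K[S\cup\{x\}]|}{|\det K[S]|}>0,\quad x\notin S.
\end{equation}

\begin{lem}\label{basic}
Let $S\subseteq T\subseteq X$ be finite and $f\in\cB$. The coefficient vector $\vc$ of $I_Sf$ satisfies
\begin{equation}\label{contraction}
\|\vc\|_1=\|I_Sf\|_\cB\le\|f\|_\cB.
\end{equation}
For all $t\in X$ and $x\notin S$,
\begin{align}
G_S(t,x)&=H_{S\cup\{x\}}(t,x)\,G_S(x,x),\label{factor}\\
G_T(x,x)&=G_S(x,x)\biggl(1-\sum_{t\in T}H_T(x,t)H_{S\cup\{x\}}(t,x)\biggr).\label{update}
\end{align}
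Consequently, $|f-I_Sf|\le p_S\|f\|_\cB$ and $p_T\le2p_S$ on $X$.
\end{lem}
\begin{proof}
If $f=f_\mu$, integrating (\ref{defH}) gives $c_s=\int H_S(t,s)\,d\mu(t)$. Hence $\|\vc\|_1\le\|f\|_\cB$ by (\ref{lebesgue}). The same inequality for $I_Sf$ in place of $f$, together with the trivial bound $\|I_Sf\|_\cB\le\|\vc\|_1$, proves (\ref{contraction}).

The functional $g\mapsto g(x)-I_Sg(x)$ depends only on the values of $g$ on $S\cup\{x\}$ and vanishes on $V_S$. Applying it to both sides of (\ref{defH}), written for $S\cup\{x\}$, gives (\ref{factor}). Next, $G_T(x,\cdot)$ vanishes on $S$ and is therefore unchanged by $\mathrm{id}-I_S$. Thus
$$
G_T(x,\cdot)=G_S(x,\cdot)-\sum_{t\in T}H_T(x,t)G_S(t,\cdot).
$$
Evaluating at $x$ and using (\ref{factor}) gives (\ref{update}). The last two assertions are trivial on $S$. Off $S$ they follow from (\ref{factor}), (\ref{update}) and (\ref{lebesgue}), since $f_\mu-I_Sf_\mu=\int G_S(t,\cdot)\,d\mu(t)$.
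\end{proof}

In particular, $|K(t,x)|\le|K(x,x)|$, so that $\kappa=q_0\ge q_1\ge\cdots$.

We next show that one random ranking dominates the coefficients $H_S(t,s)$ for all sets $S$ at once. The link between inverses of diagonally dominant matrices and Markov chains is classical \cite{DMS}, and ranking states by the time of their first visit is a known device in the theory of discrete choice \cite{Berbeglia}. Some care is needed here because the coefficients may have either sign.

\begin{lem}\label{ranking}
Let $F\subseteq X$ be finite and $t\in F$. There is a random linear order on $F$ such that
$$
|H_S(t,s)|\le\bP(s\mbox{ is the first element of }S)\quad\mbox{for all }s\in S\subseteq F.
$$
\end{lem}
\begin{proof}
Define a matrix $W$ on $F\times F$ by $W(x,y):=H_{F\setminus\{x\}}(x,y)$ for $y\ne x$ and $W(x,x):=0$. The $(x,z)$ entry of $D:=(I-W)K[F]$ is $G_{F\setminus\{x\}}(x,z)$. Thus $D$ is diagonal, and it is nonsingular by (\ref{schur}). By Jacobi's identity, the principal minor of $K[F]^{-1}$ indexed by $Z\subseteq F$ equals $\det K[F\setminus Z]/\det K[F]$. It follows that every principal submatrix of $I-W=DK[F]^{-1}$ is nonsingular.

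By (\ref{lebesgue}), there is a Markov chain $(\zeta_k)_{k\ge0}$ on $F$ with $\zeta_0=t$ that moves from $x$ to $y\ne x$ with probability $|W(x,y)|$ and otherwise stays at $x$. Order the states by the time of their first visit, and put the unvisited ones last in some fixed order.

Fix $s\in S\subseteq F$ and let $u:=H_S(\cdot,s)$, regarded as a vector on $F$. On $S$ it is the indicator of $s$. By (\ref{defH}), it is a linear combination of the columns $K(\cdot,z)$, $z\in S$. Since $D$ is diagonal, we obtain
\begin{equation}\label{harmonic}
u(x)=\sum_{y\in F}W(x,y)u(y),\quad x\in F\setminus S.
\end{equation}
Let $Z\subseteq F\setminus S$ consist of the states from which the chain cannot reach $S$. Then $W(x,y)=0$ for $x\in Z$ and $y\notin Z$. By (\ref{harmonic}), the principal submatrix of $I-W$ indexed by $Z$ annihilates $u|_Z$, so $u=0$ on $Z$.

As $F$ is finite, the first time $\theta$ at which the chain lies in $S\cup Z$ is almost surely finite. By (\ref{harmonic}), $|u(\zeta_{\min\{k,\theta\}})|$ is a bounded submartingale. Hence
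$$
|u(t)|\le\bE|u(\zeta_\theta)|=\bP(\zeta_\theta=s).
$$
On the event $\zeta_\theta=s$, the point $s$ is the first element of $S$.
\end{proof}

Think of $F$ as a set of candidates and of the random order as the preference of a random voter. Jiang, Munagala and Wang \cite{JMW} proved the next result with the constant $16$. We quote it from Charikar, Lassota, Ramakrishnan, Vetta and Wang \cite[Theorem 2]{Six}, whose constant is $9.8217$. See \cite{Five} for a further improvement.

\begin{lem}\label{committee}
For every random linear order on a finite set $F$ and every $n\in\bN$, there is a set $T\subseteq F$ with $|T|\le n$ such that
$$
\bP(x\mbox{ precedes every element of }T)\le\frac{10}n\quad\mbox{for all }x\in F\setminus T.
$$
\end{lem}

The cited statement concerns finitely many voters of equal weight, that is, rational probabilities. The general case follows by approximation, since there are only finitely many sets $T$.

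We can now prove the main result. Its case $S_0=\emptyset$ yields (\ref{main}).

\begin{thm}\label{sparse}
Let $K$ be admissible, $S_0\subseteq F\subseteq X$ finite, $f\in\cB$ and $n\in\bN$. There is a set $T\subseteq F$ with $|T|\le n$ such that $S:=S_0\cup T$ satisfies $\|I_Sf\|_\cB\le\|f\|_\cB$ and
$$
|f(x)-I_Sf(x)|\le\frac{20}{n}\,p_{S_0}(x)\,\|f\|_\cB\quad\mbox{for all }x\in F.
$$
\end{thm}
\begin{proof}
The norm inequality is (\ref{contraction}). Write $I_Ff=\sum_{t\in F}c_tK(t,\cdot)$, so that $\|\vc\|_1\le\|f\|_\cB$. We may assume $\vc\ne0$. Choose $t\in F$ with probability $|c_t|/\|\vc\|_1$, and then draw the order of Lemma \ref{ranking} for this $t$. Let $T$ be the set that Lemma \ref{committee} provides for the resulting random order.

There is nothing to prove for $x\in S$. Let $x\in F\setminus S$. Since $f$ and $I_Ff$ agree on $F$, equation (\ref{factor}) gives
$$
f(x)-I_Sf(x)=\sum_{t\in F}c_tG_S(t,x)=G_S(x,x)\sum_{t\in F}c_tH_{S\cup\{x\}}(t,x).
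$$
By Lemma \ref{ranking}, the absolute value of the last sum is at most
$$
\|\vc\|_1\,\bP(x\mbox{ is the first element of }S\cup\{x\})\le\frac{10}{n}\|f\|_\cB,
$$
where we used $T\subseteq S$. Finally, $p_S\le2p_{S_0}$ by Lemma \ref{basic}.
\end{proof}

The theorem applies to regularized schemes in general. If the loss is $L$-Lipschitz in the maximum norm of the sampled values and the regularizer is nondecreasing, then replacing a minimizer $f$ by the $n$-term function $I_Sf$ raises the objective by at most $20L\kappa\|f\|_\cB/n$. In the topological setting of \cite{SZ}, the approximation extends to the whole input space.

\begin{cor}
Suppose in addition that $X$ is a locally compact Hausdorff space and $K(\cdot,x)\in C_0(X)$ for all $x\in X$. For all $f\in\cB$ and $n\in\bN$ there is a function $g=\sum_{j=1}^nc_jK(t_j,\cdot)$ with $\|\vc\|_1\le\|f\|_\cB$ and $\sup_X|f-g|\le20\kappa\|f\|_\cB/n$.
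\end{cor}
\begin{proof}
Let $X\cup\{\infty\}$ be the one-point compactification and put $K(\infty,\cdot):=0$. The parameters $(\vc,t_1,\ldots,t_n)$ with $\|\vc\|_1\le\|f\|_\cB$ form a compact space, on which $g(x)$ is continuous for each $x$. The required inequality at $x$ thus defines a closed set of parameters. By Theorem \ref{sparse}, these sets have the finite intersection property.
\end{proof}

For a particular kernel the error may decay faster than $1/n$. Its order is governed by the numbers $q_n$ in (\ref{defq}). To see this, we use sets on which the determinant of the kernel matrix is large.

\begin{lem}\label{fekete}
Let $n,N\in\bN$.
\begin{enumerate}
\item[(i)] Every finite $F\subseteq X$ contains a set $S_0$ with $|S_0|\le n$ and $p_{S_0}\le4q_n$ on $F$.
\item[(ii)] If $q_{N-1}>0$, there is a set $T\subseteq X$ with $|T|=N$ such that
$$
\|g\|_\cB\le\frac{4N}{q_{N-1}}\|g\|_T\quad\mbox{for all }g\in V_T.
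$$
\end{enumerate}
\end{lem}
\begin{proof}
We write $T_x:=T\setminus\{x\}$.

(i) If $|F|\le n$, take $S_0=F$. Otherwise let $T$ maximize $|\det K[T]|$ among the subsets of $F$ with $n+1$ points. By (\ref{schur}), $\|p_{T_x}\|_F=p_{T_x}(x)$ for each $x\in T$.

Let $S\subseteq X$ be any set with $|S|\le n$. By (\ref{lebesgue}), for each $s\in S$ at most one $x\in T$ has $|H_T(s,x)|>1/2$. Hence some $x\in T$ satisfies $|H_T(s,x)|\le1/2$ for all $s\in S$. Also, $H_T(t,x)=0$ for $t\in T_x$. Applying (\ref{update}) to the sets $T_x\subseteq T_x\cup S$, we get
$$
p_{T_x}(x)\le2p_{T_x\cup S}(x)\le4p_S(x).
$$
Thus $\min_{x\in T}\|p_{T_x}\|_F\le4\sup_Xp_S$. It remains to take the infimum over $S$.

(ii) Since $q_{N-1}>0$, the space $X$ has at least $N$ points. Choose $T$ with $|T|=N$ such that $|\det K[T]|$ is at least half of its supremum over all such sets. For $x\in T$, equation (\ref{schur}) gives $q_{N-1}\le\sup_Xp_{T_x}\le2p_{T_x}(x)$. The function
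$$
\ell_x:=G_{T_x}(x,\cdot)/G_{T_x}(x,x)\in V_T
$$
equals $1$ at $x$ and $0$ on $T_x$. By (\ref{lebesgue}), $\|\ell_x\|_\cB\le2/p_{T_x}(x)\le4/q_{N-1}$. The assertion follows from $g=\sum_{x\in T}g(x)\ell_x$.
\end{proof}

Let
$$
\sigma_n:=\sup_{F\ \rm finite}\ \sup_{\|f\|_\cB\le1}\ \min_{S\subseteq F,\ |S|\le n}\|f-I_Sf\|_F
$$
be the worst error incurred by keeping only $n$ sampling points.

\begin{prop}\label{order}
For every admissible kernel and every $n\in\bN$,
$$
\sigma_n\ge\frac{q_{2n}}{16n}\qquad\mbox{and}\qquad\sigma_{2n}\le\frac{80q_n}{n}.
$$
\end{prop}
\begin{proof}
The upper bound is Theorem \ref{sparse} with the set $S_0$ of Lemma \ref{fekete}(i). For the lower bound we may assume $q_{2n}>0$. Let $F$ be the set of Lemma \ref{fekete}(ii) with $N=2n$, and let $f:=N^{-1}\sum_{t\in F}K(t,\cdot)$. If $S\subseteq F$ and $|S|\le n$, then at least $n$ coefficients of $f-I_Sf$ equal $1/N$. By (\ref{contraction}), $\|f-I_Sf\|_\cB\ge1/2$. Hence $\|f-I_Sf\|_F\ge q_{2n-1}/(16n)$.
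\end{proof}

We give several examples of admissible kernels.
\begin{itemize}
\item[--] The exponential kernel $e^{-|t-x|}$ on $\bR$ and the Brownian bridge kernel $\min\{t,x\}-tx$ on $(0,1)$ are admissible by \cite{SZH}. For the first, $p_S(x)\to1$ as $x\to\infty$, so $q_n=1$. For the second, $p_S(x)=(x-a)(b-x)/(b-a)$ between consecutive points $a<b$ of $S\cup\{0,1\}$, so $q_n=1/(4n+4)$.

\item[--] The Heaviside kernel on $[0,1]$ is $K(t,x):=1$ for $t\le x$ and $K(t,x):=0$ otherwise. Its matrices are unit triangular, and $H_S(t,\cdot)$ is the indicator of the smallest $s\ge t$ in $S$, if there is one. Here $\cB$ consists of functions of bounded variation and $q_n=1$.

\item[--] Consider a Markov chain on a countable set $X$, possibly killed, all of whose states are transient. Let $K(t,x)$ be the probability that the chain started at $t$ visits $x$ at some time $k\ge0$. If $P_S$ is the substochastic matrix of successive visits to $S$, then $K[S]$ is $\sum_{k\ge0}P_S^k=(I-P_S)^{-1}$ with each column divided by its diagonal entry. It is therefore nonsingular. By the strong Markov property, $H_S(t,s)$ is the probability of first entering $S$ at $s$, so (\ref{lebesgue}) holds.
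\end{itemize}

Boundedness and nonsingularity alone give no estimate like (\ref{main}). Let $X$ be the disjoint union of $\bN$ and the family of its finite subsets. Put $K(t,x):=1$ if $x=t$ or if $t$ is a subset containing $x$, and $K(t,x):=0$ otherwise. All kernel matrices are unit triangular. For a finite $F\subseteq\bN$, the function $K(F,\cdot)$ equals $1$ on $F$, whereas every expansion centered on a proper subset of $F$ vanishes somewhere on $F$.

\section{Covering Numbers of the Unit Ball}

Denote by $\cN(A,\varepsilon,\|\cdot\|)$ the least number of closed balls of radius $\varepsilon$ that cover $A$. In this section we fix a finite set $S_0\subseteq X$ and a positive number $q\ge\sup_Xp_{S_0}$, and put
\begin{equation}\label{defU}
\cU:=\{f-I_{S_0}f:\|f\|_\cB\le1\}.
\end{equation}
By Lemma \ref{basic}, the functions in $\cU$ are bounded by $q$. The unit ball of $\cB$ is the case $S_0=\emptyset$, $q=\kappa$. We first cover $\cU$ on a finite set.

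\begin{lem}\label{supcover}
If $F\subseteq X$ has at most $N$ points, then for all $\varepsilon>0$
$$
\log\cN(\cU,\varepsilon,\|\cdot\|_F)\le\frac{Cq}{\varepsilon}\log\biggl(2+\frac{N\varepsilon}{q}\biggr).
$$
\end{lem}
\begin{proof}
Write $h(\varepsilon)$ for the left-hand side. It vanishes for $\varepsilon\ge q$. Let $\varepsilon<q$ and $n:=\lceil40q/\varepsilon\rceil$. By Theorem \ref{sparse} applied on $F\cup S_0$, each $f-I_{S_0}f\in\cU$ is within $\varepsilon/2$ on $F$ of
$$
(\mathrm{id}-I_{S_0})I_{S_0\cup T}f\in E_T:=\mathrm{span}\{G_{S_0}(t,\cdot):t\in T\}
$$
for some $T\subseteq F$ with $|T|\le n$. There are at most $\binom{N+n}{n}\le(e(1+N/n))^n$ such sets $T$.

Consider the elements of $\cU$ in one ball of radius $2\varepsilon$. Their approximants in a given $E_T$ form a set of diameter at most $5\varepsilon$ in a space of dimension at most $n$. By comparison of volumes, this set is covered by $21^n$ balls of radius $\varepsilon/2$. Therefore
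$$
h(\varepsilon)-h(2\varepsilon)\le n\log\bigl(21e(1+N/n)\bigr)\le\frac{Cq}{\varepsilon}\log\biggl(2+\frac{N\varepsilon}{q}\biggr).
$$
We sum this over the scales $2^j\varepsilon$, $j\ge0$, using $\log(2+2^ja)\le j\log2+\log(2+a)$.
\end{proof}

The logarithm and the dependence on $N$ disappear in the mean square. We use the random selection of coordinates that goes back to Dudley \cite{Dudley}. Its use at several scales to remove logarithmic factors is in the spirit of Rudelson and Vershynin \cite{RV}.

\begin{thm}\label{entropy}
For every probability measure $\nu$ on $X$ and every $\varepsilon>0$,
$$
\log\cN(\cU,\varepsilon,\|\cdot\|_{L^2_\nu})\le\frac{Cq}{\varepsilon}.
$$
In particular, the unit ball of $\cB$ has metric entropy at most $C\kappa/\varepsilon$ in $L^2_\nu$.
\end{thm}
\begin{proof}
Suppose that $L\ge2$ functions in $\cU$ have mutual distances greater than $\varepsilon$. It suffices to bound $z:=\varepsilon q^{-1}\log L$ by an absolute constant. For the difference $w$ of any two of these functions, there is an integer $j\ge0$ such that
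\begin{equation}\label{level}
\nu(|w|>2^{j-1}\varepsilon)\ge8^{-j}/4.
\end{equation}
Indeed, otherwise $\int w^2d\nu\le\varepsilon^2/4+\sum_{j\ge0}4^j\varepsilon^28^{-j}/4<\varepsilon^2$.

For each $j\ge0$, let $F_j$ consist of $N_j:=\lceil8^{j+1}\log L\rceil$ points drawn independently from $\nu$. If (\ref{level}) holds, the probability that $\|w\|_{F_j}\le2^{j-1}\varepsilon$ is at most $\exp(-N_j8^{-j}/4)\le L^{-2}$. There are fewer than $L^2$ pairs. We may thus fix the sets $F_j$ so that, for each pair, there is a $j$ for which the two functions do not lie in a common $\|\cdot\|_{F_j}$-ball of radius $2^{j-2}\varepsilon$. Consequently,
$$
L\le\prod_{j\ge0}\cN(\cU,2^{j-2}\varepsilon,\|\cdot\|_{F_j}),
$$
where all but finitely many factors equal $1$. Since $N_j2^{j-2}\varepsilon/q\le4\cdot16^jz$, Lemma \ref{supcover} gives
$$
z\le C\sum_{j\ge0}2^{-j}\log(2+4\cdot16^jz)\le C\log(2+z).
$$
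This bounds $z$ by an absolute constant.
\end{proof}

For the Heaviside kernel, Theorem \ref{entropy} is the classical estimate for functions of bounded variation \cite{BS}, whose order is sharp. In this sense no admissible kernel generates a larger ball than the Heaviside kernel does.

We shall apply the theorem through Dudley's inequality \cite[Theorem 8.1.6]{Vershynin}. Put $\langle a,b\rangle_m:=m^{-1}\sum_{j=1}^ma_jb_j$ and $\|a\|_m^2:=\langle a,a\rangle_m$. Let $\xi_1,\ldots,\xi_m$ be independent with mean zero and $|\xi_j|\le B$. Let $A\subseteq\bR^m$ contain $0$ and lie in the ball $\|a\|_m\le r$. Then for $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{dudley}
\sup_{a\in A}|\langle\xi,a\rangle_m|\le\frac{CB}{\sqrt m}\biggl(\int_0^r\sqrt{\log\cN(A,\varepsilon,\|\cdot\|_m)}\,d\varepsilon+r\sqrt\tau\biggr).
\end{equation}
Two familiar properties of positive-definite kernels now extend to all admissible ones.

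\begin{cor}\label{maximal}
Let $K$ be admissible.
\begin{enumerate}
\item[(i)] For all $x_1,\ldots,x_m\in X$ and independent random variables $\xi_j$ with mean zero and finite variance,
$$
\bE\sup_{t\in X}\biggl|\sum_{j=1}^m\xi_jK(t,x_j)\biggr|^2\le C\kappa^2\sum_{j=1}^m\bE\xi_j^2.
$$
\item[(ii)] For every probability measure $\nu$, the singular values of the operator $L_K\varphi:=\int K(t,\cdot)\varphi(t)\,d\nu(t)$ on $L^2_\nu$ satisfy $s_n\le C\kappa/n$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) By symmetrization, we may multiply the $\xi_j$ by independent random signs at the cost of a factor $4$. Condition on $\xi\ne0$ and let $\nu$ be the probability measure proportional to $\sum_j\xi_j^2\delta_{x_j}$. By Theorem \ref{entropy}, the set $A:=\{(\xi_jf(x_j))_j:\|f\|_\cB\le1\}$ has entropy at most $Cr/\varepsilon$ in $\|\cdot\|_m$, where $r:=\kappa\|\xi\|_m$. Apply (\ref{dudley}) to the signs. With probability at least $1-e^{-\tau}$, the squared supremum is at most $C\tau\kappa^2\sum_j\xi_j^2$. Integration in $\tau$ and then in $\xi$ gives the claim.

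(ii) The compact operator $L_K$ maps the unit ball of $L^2_\nu$ into that of $\cB$. If $s_n>0$, the image contains an $n$-dimensional Euclidean ball of radius $s_n$. Covering it takes at least $e^n$ balls of radius $s_n/e$. By Theorem \ref{entropy}, $n\le C\kappa/s_n$.
\end{proof}

For the Heaviside kernel, part (i) is the Kolmogorov--Doob maximal inequality for partial sums, up to the constant. The corollary shows that this inequality persists, with a universal constant, when the partial sums are replaced by sums weighted with the hitting probabilities of an arbitrary transient Markov chain.

\section{Minimax Analysis of the $\ell^1$-Regularization}

Let $\cP(M,R)$ be the set of probability measures $\rho$ on $X\times[-M,M]$ whose regression function has a version $f_\rho$ with $\|f_\rho\|_\cB\le R$. The marginal $\rho_X$ is arbitrary. Writing $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, we have $\cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2$. We assume that
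\begin{equation}\label{range}
M/\sqrt m\le\kappa R\le M.
\end{equation}
The second inequality says that the ball of radius $R$ respects the bound on the outputs, and the first holds for all large $m$. As is customary, estimators and suprema of empirical processes are assumed to be measurable.

The minimax risk will turn out to be of the order of
\begin{equation}\label{defDelta}
\Delta:=\min_{n\in\bN}\biggl\{\frac{M^2n}{m}+\frac{R^2q_n^2}{n^2}\biggr\}.
\end{equation}
Choosing $n=\lceil(m\kappa^2R^2/M^2)^{1/3}\rceil$ and using $q_n\le\kappa$ and (\ref{range}), we find that
\begin{equation}\label{universal}
\Delta\le3\biggl(\frac{M^2\kappa R}{m}\biggr)^{2/3}.
\end{equation}
Let $n_*$ attain the minimum in (\ref{defDelta}) and put $\omega:=\sqrt\Delta$. Then
\begin{equation}\label{balance}
M\sqrt{n_*/m}\le\omega,\qquad q_{n_*}<n_*\omega/R,\qquad n_*\le m\Delta/M^2\le3m^{1/3}.
\end{equation}
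We may therefore fix $S_0$ with $|S_0|\le n_*$ and $\sup_Xp_{S_0}\le q:=n_*\omega/R$, and define $\cU$ by (\ref{defU}). Inside $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$, a function stands for the vector of its values at $x_1,\ldots,x_m$.

The first lemma contains all the information on capacity that we need.

\begin{lem}\label{noise}
Fix $x_1,\ldots,x_m\in X$, and let $\xi_j$ be independent with mean zero and $|\xi_j|\le2M$. For $r,b>0$ and $\tau\ge1$, we have with probability at least $1-e^{-\tau}$ that
$$
\sup\{|\langle\xi,u\rangle_m|:\|u\|_m\le r,\ \|u\|_\cB\le bR\}\le C\bigl(\omega r\sqrt\tau+\omega^{3/2}\sqrt{br}\bigr).
$$
\end{lem}
\begin{proof}
Let $A\subseteq\bR^m$ be the set over which the supremum is taken, and let $\Pi$ be the orthogonal projection of $\bR^m$ onto the vectors of values of functions in $V_{S_0}$. For $u\in A$,
$$
u=\Pi u+(I-\Pi)(u-I_{S_0}u).
$$
The first term lies in a ball of radius $r$ and dimension at most $n_*$. The second lies in the image of $bR\,\cU$ under a contraction. By Theorem \ref{entropy} for the empirical measure,
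$$
\log\cN(A,2\varepsilon,\|\cdot\|_m)\le n_*\log\frac{3r}{\varepsilon}+\frac{Cbn_*\omega}{\varepsilon},\quad0<\varepsilon\le r.
$$
Hence (\ref{dudley}) bounds the supremum by $CMm^{-1/2}(r\sqrt{n_*}+\sqrt{bn_*\omega r}+r\sqrt\tau)$. The first inequality in (\ref{balance}) completes the proof.
\end{proof}

The next two lemmas follow the standard localization arguments of \cite{vdG,BBM}. We begin with the error on the sample.

\begin{lem}\label{empirical}
Let $\rho\in\cP(M,R)$, $\lambda=\Delta/R$ and $\tau\ge1$. With probability at least $1-e^{-\tau}$,
$$
\|\fz-f_\rho\|_m^2+\lambda\|\fz-f_\rho\|_\cB\le C_1\tau\Delta.
$$
\end{lem}
\begin{proof}
Condition on the sampling points and put $\xi_j:=y_j-f_\rho(x_j)$. Let $J(f):=\|f-y\|_m^2+\lambda\|f\|_\cB$. The interpolant of $f_\rho$ at the sampling points competes in (\ref{scheme}). By (\ref{contraction}), $J(\fz)\le J(f_\rho)$; this is the removal of the hypothesis error in \cite{SZ}. By convexity, $J(f_\rho+u)\le J(f_\rho)$ for all $u$ on the segment from $0$ to $\fz-f_\rho$. Since $\|f_\rho+u\|_\cB-\|f_\rho\|_\cB\ge\|u\|_\cB-2R$, every such $u$ satisfies
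\begin{equation}\label{basicineq}
\|u\|_m^2+\lambda\|u\|_\cB\le2\langle\xi,u\rangle_m+2\Delta.
\end{equation}
Put $b:=C_1\tau$ and work on the event of Lemma \ref{noise} with $r=\sqrt b\,\omega$. If the assertion fails, then the left-hand side of (\ref{basicineq}) equals $b\Delta$ for some $u$ on the segment. This $u$ has $\|u\|_m\le r$ and $\|u\|_\cB\le bR$, so that
$$
b\le C\bigl(\sqrt{b\tau}+b^{3/4}\bigr)+2.
$$
This is impossible when $C_1$ is a large enough absolute constant.
\end{proof}

We next pass from the sample to the marginal measure.

\begin{lem}\label{transfer}
For $\tau\ge1$, we have with probability at least $1-e^{-\tau}$ that
$$
\|u\|_\rho^2\le2\|u\|_m^2+C_2\tau\Delta\,\frac{\|u\|_\cB^2}{R^2}\quad\mbox{for all }u\in\cB.
$$
\end{lem}
\begin{proof}
Put $r:=\sqrt{C_2\tau}\,\omega$ with $C_2\ge1$, and let
$$
\cG:=\{u:\|u\|_\cB\le R,\ \|u\|_\rho\le r\},\qquad Y:=\sup_{u\in\cG}\bigl|\|u\|_m^2-\|u\|_\rho^2\bigr|.
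$$
By (\ref{range}), the functions in $\cG$ are bounded by $M$. The symmetrization and contraction inequalities \cite[Chapter 11]{BLM} give $\bE Y\le C\,\bE\sup_{\cG}|\langle\xi,u\rangle_m|$, where the $\xi_j=\pm M$ are independent symmetric variables, independent of the sample. Every $u\in\cG$ has $\|u\|_m\le\hat r:=(r^2+Y)^{1/2}$, and $\hat r\ge\omega$. Given the sample, integration of the tail bound in Lemma \ref{noise} with $b=1$ bounds the expected supremum by $C\omega\hat r$. Hence $\bE Y\le C\omega(r^2+\bE Y)^{1/2}$, which yields $\bE Y\le C\omega r$.

The functions $u^2$, $u\in\cG$, take values in $[0,M^2]$ and have variance at most $M^2r^2$. By Talagrand's inequality in Bousquet's form \cite[Theorem 12.5]{BLM}, with probability at least $1-e^{-\tau}$,
$$
Y\le2\bE Y+C\biggl(Mr\sqrt{\frac\tau m}+\frac{M^2\tau}{m}\biggr)\le C(\omega r\sqrt\tau+\omega^2\tau)\le\frac{r^2}2,
$$
provided $C_2$ is large enough. On this event, let $\|u\|_\cB=R$. If $\|u\|_\rho>r$, then $ru/\|u\|_\rho\in\cG$, and so $\|u\|_\rho^2\le2\|u\|_m^2$. Thus $\|u\|_\rho^2\le2\|u\|_m^2+r^2$ in all cases. The lemma follows by homogeneity.
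\end{proof}

Sparse interpolation also lets us prune the learned function. Let $S$ minimize $\max_j|\fz(x_j)-I_S\fz(x_j)|$ among the sets of at most $2n_*$ sampling points, and put $g_{\bz,\lambda}:=I_S\fz$. By (\ref{balance}), this predictor has at most $6m^{1/3}$ nonzero coefficients.

\begin{thm}\label{minimax}
Let $K$ be admissible, suppose (\ref{range}) holds, and take $\lambda=\Delta/R$. Let $f$ be either $\fz$ or $g_{\bz,\lambda}$. For every $\rho\in\cP(M,R)$ and $0<\delta<1$, we have with confidence $1-\delta$ that
\begin{equation}\label{upper}
\cE(f)-\cE(f_\rho)\le C\Delta\log^3\frac4\delta.
\end{equation}
In particular, $\bE[\cE(f)-\cE(f_\rho)]\le C\Delta$. Conversely, every estimator $\bz\mapsto f_\bz$ satisfies
\begin{equation}\label{lower}
\sup_{\rho\in\cP(M,R)}\bE[\cE(f_\bz)-\cE(f_\rho)]\ge\frac{\Delta}{576}.
\end{equation}
\end{thm}
\begin{proof}
Take $\tau:=\log(4/\delta)$ and work on the events of Lemmas \ref{empirical} and \ref{transfer}. The first gives $\|\fz-f_\rho\|_m^2\le C\tau\Delta$ and $\|\fz\|_\cB\le C\tau R$. By (\ref{contraction}), Proposition \ref{order} and (\ref{balance}),
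$$
\|g_{\bz,\lambda}\|_\cB\le C\tau R,\qquad\|g_{\bz,\lambda}-\fz\|_m\le\frac{80q_{n_*}}{n_*}\|\fz\|_\cB\le C\tau\omega.
$$
For both predictors, then, $u:=f-f_\rho$ satisfies $\|u\|_m\le C\tau\omega$ and $\|u\|_\cB\le C\tau R$. Lemma \ref{transfer} yields (\ref{upper}). As $\lambda$ does not depend on $\delta$, integration gives the bound in expectation.

For (\ref{lower}), let $N$ be the largest positive integer such that
$$
Rq_{N-1}/N\ge M\sqrt{N/m}.
$$
By (\ref{range}), this inequality holds for $N=1$ and forces $N\le m$. It fails for $N+1$, so $R^2q_N^2/N^2\le8M^2N/m$ and
\begin{equation}\label{DeltaN}
\Delta\le9M^2N/m.
\end{equation}
Let $T$ be the set of Lemma \ref{fekete}(ii) and put $a:=\frac14\sqrt{N/m}\le\frac14$. For $\theta\in\{-1,1\}^T$, let $f_\theta\in V_T$ take the values $aM\theta_x$, $x\in T$. Then $\|f_\theta\|_\cB\le4NaM/q_{N-1}\le R$. Define $\rho_\theta\in\cP(M,R)$ by taking $x$ uniform on $T$ and $y\in\{-M,M\}$ with conditional mean $f_\theta(x)$.

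We apply Assouad's argument \cite[Section 2.7]{Tsybakov}. If $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of $\bz$ is
$$
\frac mN\,a\log\frac{1+a}{1-a}\le\frac{8ma^2}{3N}=\frac16.
$$
By Pinsker's inequality, their total variation distance is less than $1/2$. For uniformly random $\theta$ and each $x\in T$, the sign of $f_\bz(x)$ therefore differs from $\theta_x$ with probability at least $1/4$. When it does, $|f_\bz(x)-f_\theta(x)|\ge aM$. The average risk is thus at least $a^2M^2/4=M^2N/(64m)$. Together with (\ref{DeltaN}), this proves (\ref{lower}).
\end{proof}

For fixed $M$ and $R$, the theorem and (\ref{universal}) give the rate $m^{-2/3}$ for every admissible kernel on every input space. By (\ref{defDelta}), the minimax risk is $o(m^{-2/3})$ if and only if $q_n\to0$. The order is exactly $m^{-2/3}$ for the exponential kernel on $\bR$ and for the Heaviside kernel, and exactly $m^{-4/5}$ for the Brownian bridge kernel. The last two agree with the known rates for total variation penalties \cite{MvdG}.

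If (\ref{holder}) does hold, then $G_S(x,\cdot)$ has H\"older constant at most $2C_\alpha$ by (\ref{lebesgue}) and vanishes on $S$. Hence $q_n=O(n^{-\alpha/\eta})$, and the exponent $\alpha/(3\alpha+3\eta)$ of \cite{SZ} improves to $(2\alpha+2\eta)/(2\alpha+3\eta)$. The assumption $f_\rho\in\cB$ covers the source conditions $f_\rho\in\mathrm{ran}(L_K^s)$, $s\ge1$, considered there. We have not treated regression functions outside $\cB$, nor the choice of $\lambda$ when $R$ is unknown.

\end{document}
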